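# Norms of Electrical Flows Lose Global Information on High-Dimensional Spheres

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen and Mamitsuka proposed to repair resistance distance on large graphs by measuring the electrical flow in a different norm. We determine how far this repair can go on high-dimensional spheres. We study unweighted $\epsilon$-neighborhood graphs on $\mathbb S^d$, with $d\ge10$ fixed, $\epsilon\to0$ and $n\epsilon^{d+2}/\log n\to\infty$, sampled from a smooth density whose logarithm has slope $O(\sqrt d)$. For all nodes at angle at least $\theta$, every symmetric norm of the electrical flow between them is determined, up to relative error $O(1/(\theta\sqrt d))$, by sorted lists of currents computed from each node separately. The rescaled $R_1$ distance is within $O((\theta^{-1}+\log d)/\sqrt d)$ of the constant $\pi$, regardless of clusters. For uniform data, the rate $1/(\theta\sqrt d)$ is attained, and convexity is the obstacle: for $p<1$ and large $d$, the $\ell_p$ quasi-norm of the same flow recovers the angle up to factors depending only on $p$.

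## 1 Introduction

On large random geometric graphs, the resistance distance between nodes $s$ and $t$ is asymptotic to $1/\deg s+1/\deg t$ (von Luxburg et al., 2014). Its leading term ignores the relative position of the nodes. The $p$ resistance distance avoids this for small $p$ (Alamgir and von Luxburg, 2011), but is defined by a separate optimization problem for each pair.

Nguyen and Mamitsuka (2016) keep the electrical flow and change its energy. Their distance $R_p$ is the $\ell_p$ norm of the flow, and $R_{12}$ combines its $\ell_1$ and $\ell_2$ norms. They prove that the edges incident to $s$ and $t$ contribute a vanishing share of $R_1$, and conclude that a change of energy suffices. Their simulations also favor these distances as the dimension grows, and they attribute eventual failure to unreliable neighborhood graphs. Saito and Herbster (2023) later used $R_p$ to approximate $p$ resistance. A continuum version of $R_1$ on surfaces appears in Solomon et al. (2014).

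We show that information is lost again in high dimension, even with unlimited data and a graph whose shortest paths recover the geometry. For unweighted $\epsilon$-graphs on the sphere, under the assumptions of Section 3.1, we prove that **(i)** the loss affects every symmetric norm of the flow, **(ii)** its rate is optimal, and **(iii)** for uniform data it disappears when $p<1$.

This differs from the concentration of distances between typical points (Beyer et al., 1999), because it holds for all pairs at angle at least a given $\theta$. For large $d$, nodes one degree apart have almost the same $R_1$ distance as antipodal nodes. Exponents below one were suggested against ordinary concentration by Aggarwal et al. (2001). Our proof uses a continuum limit for graph Green functions. Bungert et al. (2024) obtain such limits, with rates, on Euclidean domains, and we prove the gradient version that we need.

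Section 2 fixes terminology, Section 3 states the results, and Section 4 applies them to two clusters. All proofs are in the supplementary material that follows the references.

## 2 Problem Setting and Terminology

### 2.1 Distances on Random Geometric Graphs

**Random Geometric Graph.** Let $\sigma$ be the uniform probability measure on $\mathbb S^d\subset\mathbb R^{d+1}$, and let $\theta(x,y)$ be the angle between $x$ and $y$. Draw $n$ independent nodes from $\rho\sigma$, where $\rho$ is smooth and positive. Join nodes at angle at most $\epsilon$ by unit resistors. Let $m$ be the number of edges and $\mu_n(x)=\deg x/2m$.

**Flows and Norms.**

- $I_2(s,t)$ is the unit electrical flow from $s$ to $t$.
- $I_s$ is the unit electrical flow from $s$ to the distribution $\mu_n$. Thus $I_2(s,t)=I_s-I_t$.
- $R_p(s,t)=\|I_2(s,t)\|_p$, and $R_{12}=\alpha R_2+(1-\alpha)R_1$ with $\alpha\in[0,1]$.
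- $Y\oplus Y'$ is the concatenation of two vectors.
- A *symmetric norm* is a norm on $\mathbb R^{2m}$ invariant under permutations and sign changes of coordinates. Vectors in $\mathbb R^m$ are padded with zeros.

Both $R_{12}$ and $R_p$, for $1\le p\le\infty$, are symmetric norms of $I_2$.

### 2.2 Global Information Loss

**Definition 2.1.** *A symmetric norm $N$ is $\eta$-decoupled at $(s,t)$ if*
$$|N(I_2(s,t))-N(I_s\oplus I_t)|\le\eta\,N(I_s\oplus I_t).$$

The value $N(I_s\oplus I_t)$ uses only the sorted magnitudes of $I_s$ and of $I_t$, and ignores how the two flows are placed relative to each other. For $R_p$, decoupling reads
$$R_p(s,t)=(1\pm\eta)\big(\|I_s\|_p^p+\|I_t\|_p^p\big)^{1/p}.$$
This has the same additive form as the degenerate limit of resistance distance. As in that case, it concerns the leading term, and smaller terms may still carry information.

## 3 Limits of $R_p$, $R_{12}$ and Other Norms

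### 3.1 Assumptions

We fix $d\ge10$, the density $\rho$ and an angle $\theta_0\in(0,\pi]$. As $n\to\infty$, we assume
$$\epsilon\to0,\qquad n\epsilon^{d+2}/\log n\to\infty,\qquad |\nabla\log\rho|\le\tfrac12K\sqrt d,\quad 1\le K\le\tfrac14\sqrt d .$$
Put $\kappa=K\sqrt{\log 2K}$ if $\rho$ depends only on the coordinate $x_1$, and $\kappa=e^{5K^2}$ otherwise. The constants $c,C>0$ in this section are absolute, and all statements hold almost surely.

### 3.2 Every Norm Loses Global Information

Intuitively, almost all the mass of the sphere lies near the equator of $s$, so $I_s$ travels an angle of about $\pi/2$. Until it is close to that equator, nearly all of this current is nearer to $s$ than to $t$. Hence $I_s$ and $I_t$ hardly cancel.

**Theorem 3.1.** *Let $\eta=C\kappa/(\theta_0\sqrt d)$. For all large $n$, every symmetric norm is $\eta$-decoupled at every pair of nodes with $\theta(s,t)\ge\theta_0$.*

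The norm may be chosen after seeing the graph, so tuning $p$ or $\alpha$ does not help.

For $R_1$ we can identify the value. Let $v$ be uniform in the unit ball of $\mathbb R^d$, and put $e_d=\mathbb E|v_1|\asymp d^{-1/2}$ and $\widehat R_1=\epsilon R_1/((d+2)e_d)$.

**Theorem 3.2.** *For all large $n$ and all nodes with $\theta(s,t)\ge\theta_0$,*
$$|\widehat R_1(s,t)-\pi|\le\frac C{\sqrt d}\Big(\frac\kappa{\theta_0}+K\log d\Big).$$

The edges at $s$ and $t$ contribute only $2$ to $R_1$. Thus the global part dominates, as in the theorems of Nguyen and Mamitsuka, but for large $d$ that part is itself nearly constant.

Call a node $s'$ a *copy* of $s$ if it is a nearest node to $Os$, for some isometry $O$ preserving $\rho$. For uniform data, any two nodes are copies.

**Corollary 3.3.** *Suppose also that $n\epsilon^{4d}/\log n\to\infty$ and $\eta\le1/2$. For all large $n$ the following holds. If $s'$ is a copy of $s$, $t'$ is a copy of $t$, and $\theta(s,t),\theta(s',t')\ge\theta_0$, then $N(I_2(s,t))$ and $N(I_2(s',t'))$ agree within a factor $1+5\eta$ for every symmetric norm $N$.*

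For uniform data, every symmetric norm is therefore constant on these pairs up to a factor $1+O(1/(\theta_0\sqrt d))$.

### 3.3 The Rate Is Optimal

**Theorem 3.4.** *Let $\rho=1$ and $d^{-1/2}\le\theta\le\pi/3$. If $\theta(s_n,t_n)\to\theta$, then*
$$\limsup_n\widehat R_1(s_n,t_n)\le\pi-\frac c{\theta\sqrt d}.$$
*In the same scaling, $\|I_{s_n}\|_1+\|I_{t_n}\|_1\to\pi$. Along pairs whose angle tends to $\pi$, we have $\widehat R_1\to\pi$.*

So $R_1$ attains the bounds of Theorem 3.1 and Corollary 3.3 up to a constant factor.

### 3.4 The Phase Transition at $p=1$

For $0<p<1$, define $R_p$ by the same formula. Then $R_p^p$ is a metric, and each pair still costs $O(m)$ operations given the inverse Laplacian.

**Theorem 3.5.** *Let $\rho=1$, $0<p<1$ and $d\ge10/(1-p)$. There are $c_p,C_p>0$, depending only on $p$, such that uniformly over all pairs of nodes,*
$$c_p\,\theta(s,t)-o(1)\le\epsilon\,m^{1-1/p}R_p(s,t)\le C_p\,\theta(s,t)+o(1).$$

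The flow thus contains the geometry, in the small currents on typical edges. Every symmetric norm gives these currents too little weight.

### 3.5 Comparison with $p$ Resistance Distance

At $p=1$, the $p$ resistance is the shortest path distance $sp$. It uses the same energy as $R_1$ with a different flow. For each fixed $a>0$, every ball of radius $a\epsilon$ eventually contains a node, so $\epsilon\,sp(s,t)=\theta(s,t)+o(1)$. Comparing with Theorem 3.2 shows that the loss is caused by the choice of flow.

## 4 Two-Cluster Case

Take $\rho\propto\cosh(K\sqrt d\,x_1/2)$, an equal mixture of two von Mises–Fisher distributions. In the two components, $z=\sqrt d\,x_1$ has density proportional to $e^{\pm Kz/2}(1-z^2/d)^{d/2-1}$. For $K=o(\sqrt d)$ they are therefore about $K$ standard deviations apart. The Gaussian simulations of Nguyen and Mamitsuka use a separation of $4$.

Now let $K=\sqrt d/\log^2d$, and send first $n$ and then $d$ to infinity. The sign of $x_1$ identifies the component with probability tending to one. Nevertheless, Theorem 3.2 gives $\widehat R_1\to\pi$ both for nodes at the two opposite modes and for nodes one degree apart near a single mode. Under the condition of Corollary 3.3, replacing $t$ by its mirror copy in the other cluster changes every symmetric norm by a vanishing fraction, provided both angles to $s$ are at least $\theta_0$.

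## 5 Conclusion

For the graphs considered here, with $K$ bounded, changing the norm of the electrical flow preserves only a fraction $O(1/(\theta\sqrt d))$ of the distance as information about the pair. For uniform data this order is attained, and exponents below one remove the dependence on dimension. We have not treated nearest neighbor graphs, finite sample bounds, or exponents below one for nonuniform data.

# Supplementary Material

For a random variable $Z$ and $0<b\le1$, put
$$T_b(Z)=\sup\{\mathbb E[|Z|\chi]:0\le\chi\le1,\ \mathbb E\chi\le b\}.$$
This is subadditive, depends only on the law of $Z$, and is at most $\min(\|Z\|_1,\sqrt b\,\|Z\|_2)$. For a function of a uniformly random edge, $mT_{j/m}$ is the sum of its $j$ largest magnitudes. Ky Fan's dominance theorem (Bhatia, 1997) says that an inequality between these sums for all $j$ implies the same inequality for every symmetric norm.

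## A Estimates on the Sphere

Constants in this section are absolute. Let $\mu=e^W\sigma$ be the probability measure proportional to $\rho^2\sigma$, and put $L=K\sqrt d\le d/4$. Then $|\nabla W|\le L$ and $|W|\le\pi L$. Norms refer to $\mu$ unless stated otherwise.

Let $\nu_\tau=f_\tau\mu=q_\tau\sigma$ be the law at time $\tau$ of the diffusion started at $s$ with generator $A=\Delta+\nabla W\cdot\nabla$. Its Green function $g_s=\int_0^\infty(f_\tau-1)\,\mathrm d\tau$ satisfies, for Lipschitz $\varphi$,
$$\int\nabla g_s\cdot\nabla\varphi\,\mathrm d\mu=\varphi(s)-\int\varphi\,\mathrm d\mu.\tag{1}$$

We use the following inequality (Bakry et al., 2014, Theorem 6.8.1). If $\int\varphi^2\mathrm d\sigma=1$, then
$$\int\varphi^2\log\varphi^2\,\mathrm d\sigma\le\frac d2\log\Big(1+\frac4{d(d-1)}\int|\nabla\varphi|^2\mathrm d\sigma\Big).\tag{2}$$
It implies the logarithmic Sobolev inequality with constant $2/(d-1)$. We also use the entropy inequality $\int\varphi f\le\int f\log f+\log\int e^\varphi$, valid for a probability density $f$.

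Let $H_\mu(\tau)$ and $H_\sigma(\tau)$ be the entropies of $\nu_\tau$ relative to $\mu$ and $\sigma$. Herbst's bound gives $\log\int e^{\pm(W-\int W\mathrm d\sigma)}\mathrm d\sigma\le K^2$. Since $\int e^W\mathrm d\sigma=1$, we get $\log\int e^{-W}\mathrm d\sigma\le2K^2$, and so
$$H_\mu=H_\sigma-\int W\,\mathrm d\nu_\tau\le2H_\sigma+2K^2.\tag{3}$$
Since $-H_\mu'=\int|\nabla f_\tau|^2/f_\tau\,\mathrm d\mu$, Cauchy–Schwarz gives, for any set $B$,
$$\int_{\tau_1}^{\tau_2}\|1_B\nabla f_\tau\|_1\,\mathrm d\tau\le\Big(H_\mu(\tau_1)\int_{\tau_1}^{\tau_2}\nu_\tau(B)\,\mathrm d\tau\Big)^{1/2}.\tag{4}$$

Put $J=\lceil\log(\sqrt d/K)\rceil$ and $\tau_*=J/d$. The next lemma converts entropy into length, in the manner of Bakry and Ledoux (1996) and Otto and Villani (2000).

**Lemma A.1.**

1. *For $\tau\le1/d$, we have $\int q_\tau^2\,\mathrm d\sigma\le(5/(\tau d))^{d/2}$ and $H_\mu(\tau)\le Cd\log(2/(\tau d))$.*
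2. *For $1/d\le\tau\le\tau_*$, we have $H_\mu(\tau)\le Cde^{-2\tau d}$. In particular, $H_\mu(\tau_*)\le CK^2$.*
3. *$\int_0^{\tau_*}\|\nabla f_\tau\|_1\,\mathrm d\tau\le\pi/2+CK\log d/\sqrt d$.*

*Proof.* We have $\partial_\tau q=\Delta q-\operatorname{div}(q\nabla W)$. With norms in $L^2(\sigma)$, this gives $(\|q\|^2)'\le-\|\nabla q\|^2+L^2\|q\|^2$. For $\varphi=q/\|q\|$, the left side of (2) is at least $\log\|q\|^2$, by Jensen's inequality. Hence $y=\|q\|^{4/d}$ satisfies
$$y'\le\frac{2y}d\Big(L^2-\frac{d(d-1)}4(y-1)\Big)\le-\frac{d-1}2\,y(y-2).$$
Thus $y\le2+2/((d-1)\tau)$. Part 1 follows from $H_\sigma\le\log\|q\|^2$ and (3).

Next put $F=\int|\nabla q|^2/q\,\mathrm d\sigma$, and define $\ell\in[0,\pi/2)$ by $H_\sigma=-d\log\cos\ell$. Then $H_\sigma'\le-\sqrt F(\sqrt F-L)$, and (2) with $\varphi=\sqrt q$ gives $\sqrt F\ge(d-1)\tan\ell$. Whenever $\ell>\ell_0:=L/(d-1)$, it follows that
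$$\ell'\le-\frac{d-1}d(\sqrt F-L)\le-(d-2)(\ell-\ell_0).\tag{5}$$
So $\ell\le\ell_0+\frac\pi2e^{-(d-2)\tau}$. For $\tau\ge1/d$ this is at most $1$, and then $H_\sigma\le d\ell^2$. Part 2 follows from (3), because $\tau_*\le1$ and $K^2\le Cde^{-2\tau d}$ for $\tau\le\tau_*$.

For part 3, note that $\|\nabla f_\tau\|_1=\int|\nabla q-q\nabla W|\,\mathrm d\sigma\le\sqrt F+L$. Until $\ell$ reaches $\ell_0$, (5) bounds this by $-\frac d{d-1}\ell'+2L$. That period contributes at most $\frac d{d-1}\frac\pi2+2L\tau_*$. When $\ell$ reaches $\ell_0$ we have $H_\mu\le CK^2$, so by (4) any remaining period contributes at most $CK\sqrt{\tau_*}$. □

We also need the position of the diffusion. For a unit vector $w$, the function $Y(x)=\langle x,w\rangle$ satisfies $|AY+d\cdot Y|\le L$ and $|\nabla Y|\le1$. Put $\bar\tau=\min(\tau,1/d)$. By Itô's formula, its value at time $\tau$ is the sum of $e^{-\tau d}\langle s,w\rangle$, a term of magnitude at most $L\bar\tau$, and a stochastic integral with quadratic variation at most $2\bar\tau$. Consequently
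$$\nu_\tau(Y\le0)\le\exp\Big(-\frac{(e^{-\tau d}\langle s,w\rangle-L\bar\tau)_+^2}{4\bar\tau}\Big),\tag{6}$$
and, taking $\tau=\tau_*$ and $\tau\to\infty$,
$$\int|Y|\,\mathrm d\nu_{\tau_*},\ \int|Y|\,\mathrm d\mu\le4K/\sqrt d.\tag{7}$$

**Lemma A.2.** *The spectral gap $\lambda$ of $-A$ is at least $de^{-8K^2}/16$.*

*Proof.* We use the coupling method of Chen and Wang (1994) as a maximum principle. Put $a=e^{-8K^2}/2$ and $\psi(z)=2-e^{-Kz}+az$. Treating $z\le8K$ and $z\ge8K$ separately gives
$$4\psi''+(2K-z/2)\psi'\le-2K^2e^{-Kz}+a(2K-z/2)\le-a(1+z/8)\le-a\psi/8.$$
Let $\Psi(r)=\psi(r\sqrt d)$ and $A\varphi=-\lambda\varphi$, with $\varphi$ nonconstant. Let $(x,y)$ maximize $(\varphi(x)-\varphi(y))/\Psi(\theta(x,y))$, with value $M>0$ and angle $r$. Then $r>0$. Also $r<\pi$, because moving an antipodal point in any direction decreases $\Psi$ to first order.

At the maximum, $|\nabla\varphi|=M\Psi'(r)$ at both points. Take second variations that move the points oppositely along their geodesic, and in parallel in each of the $d-1$ normal directions. In a normal direction, $r'=0$ and $r''=-2\tan(r/2)\le-r$. Summing,
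$$-\lambda M\Psi=A\varphi(x)-A\varphi(y)\le M\big(4\Psi''+(2L-(d-1)r)\Psi'\big)\le-Mda\Psi/8.\qquad\square$$

**Lemma A.3.** *The function $u=\int_{\tau_*}^\infty(f_\tau-1)\,\mathrm d\tau$ satisfies $\|\nabla u\|_1\le C\kappa/\sqrt d$.*

*Proof.* Suppose that $w\ne0$ and that $-Aw$ is a difference of two probability densities, each of entropy at most $CK^2$. Put $a=\|w\|_1/2$. Following Boccardo and Gallouët (1989), test with a function of the solution, here $\operatorname{sgn}(w)\log(1+|w|/a)$. The entropy inequality and Cauchy–Schwarz give
$$Q:=\int\frac{|\nabla w|^2}{|w|+a}\,\mathrm d\mu\le CK^2,\qquad\|\nabla w\|_1^2\le\tfrac32Q\|w\|_1.\tag{8}$$

For general $\rho$, let $w$ be $u$ minus its median, so that $-Aw=f_{\tau_*}-1$. The function $\varphi=\operatorname{sgn}(w)(\sqrt{|w|+a}-\sqrt a)$ has median zero, so $\|\varphi\|_2^2\le2\operatorname{Var}\varphi\le Q/(2\lambda)$. Since $|w|\le2\varphi^2+a$, we get $\|w\|_1\le2Q/\lambda$. By (8) and Lemma A.2,
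$$\|\nabla u\|_1\le CK^2/\sqrt\lambda\le Ce^{5K^2}/\sqrt d.$$

Now let $\rho$ depend only on $x_1$. Write a bar for averaging over rotations about this axis, which commutes with $A$. The flux of $\nabla\bar u$ through a sphere of constant latitude is the difference of the masses that $\nu_{\tau_*}$ and $\mu$ give to the enclosed cap. Integrating over the latitude $\arcsin x_1$ and using (7) gives $\|\nabla\bar u\|_1\le CK/\sqrt d$.

Let $D(\tau)=\int f_\tau\log(f_\tau/\bar f_\tau)\,\mathrm d\mu\le H_\mu(\tau)$. The logarithmic Sobolev inequality on each latitude sphere gives
$$D'=-\int f_\tau|\nabla\log(f_\tau/\bar f_\tau)|^2\mathrm d\mu\le-2(d-2)D.$$
By Pinsker's inequality, $\|f_\tau-\bar f_\tau\|_1\le\min(2,CKe^{-(d-2)(\tau-\tau_*)})$ for $\tau\ge\tau_*$. Hence $\|u-\bar u\|_1\le C\log(2K)/d$. Apply (8) to $w=u-\bar u$. □

Draw $x$ from $\mu$ and $v$ uniformly from the unit tangent ball at $x$. Put $Z_s=\langle\nabla g_s(x),v\rangle$.

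**Proposition A.4.**

1. *$\big|\|\nabla g_s\|_1-\pi/2\big|\le C(\kappa+K\log d)/\sqrt d$.*
2. *If $\beta:=\sin(\theta(s,t)/2)\ge6K/\sqrt d$, then for all $0<b\le1$,*
$$T_b(\min(|Z_s|,|Z_t|))\le\frac{C\kappa}{\beta\sqrt d}\,T_b(Z_s).$$

*Proof.* The upper bound in part 1 is Lemmas A.1(3) and A.3. For the lower bound, test (1) with $\theta(s,\cdot)$ and use (7) with $w=s$.

For part 2, a ball of radius $r$ has $\mu$-measure at most $e^{\pi L}r^d$. For $r=b^{1/d}/3$ this is at most $b/2$. Testing (1) with $(r-\theta(s,\cdot))_+$ gives
$$T_b(Z_s)\ge e_d\,b^{1/d}/6.\tag{9}$$
Let $B$ be the hemisphere nearer to $t$ than to $s$. By symmetry between $s$ and $t$, it suffices to prove
$$T_b(1_BZ_s)\le C\kappa\,e_d\,b^{1/d}/(\beta\sqrt d).\tag{10}$$
We apply (6) with $w=(s-t)/|s-t|$, for which $\langle s,w\rangle=\beta$.

*Early times.* For $\tau\le1/d$, (6) gives $\nu_\tau(B)\le e^{-\beta^2/(100\tau)}$. For $r\le1$, (4) and Lemma A.1(1) bound the contribution of the interval $[r^2/2d,r^2/d]$ by
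$$Cr\sqrt{\log(2/r)}\,e^{-\beta^2d/(200r^2)}\le Cr^2/(\beta\sqrt d).$$
Summing over dyadic intervals,
$$\int_0^{r^2/d}\|1_B\nabla f_\tau\|_1\,\mathrm d\tau\le Cr^2/(\beta\sqrt d).\tag{11}$$

*Intermediate times.* For $1\le j<J$, put $z_j=e^{-j}\sqrt d$. By (4), (6) and Lemma A.1(2), the interval $[j/d,(j+1)/d]$ contributes at most
$$Cd^{-1/2}z_j\exp\big(-(\beta z_j/e-K)_+^2/8\big).$$
The $z_j$ form a geometric sequence. Splitting at $z_j=2eK/\beta$ bounds the sum by $CK/(\beta\sqrt d)$. Together with (11) and Lemma A.3, this gives
$$\|1_B\nabla g_s\|_1\le C\kappa/(\beta\sqrt d).\tag{12}$$

*Small $b$.* By Lemmas A.1(1) and A.2, there is an absolute $C_0$ such that, for $r\le1$,
$$\Big\|\nabla\int_{r^2/d}^\infty(f_\tau-1)\,\mathrm d\tau\Big\|_2\le\lambda^{-1/2}\|f_{r^2/d}\|_2\le(C_0/r)^{d/2}.$$
Put $r=4C_0b^{1/(2d)}$. If $r>1$, then $b^{1/d}\ge c$ and (12) proves (10). Otherwise, splitting $g_s$ at time $r^2/d$ and using (11),
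$$T_b(1_BZ_s)\le Ce_d\,b^{1/d}/(\beta\sqrt d)+2^{-d}b^{1/4}.$$
This also proves (10). □

## B From Graphs to the Sphere

Constants in this section may depend on $d$ and $\rho$. Put $k=n\epsilon^d$. For an oriented edge $e=(x,y)$, put $v_e=\exp_x^{-1}(y)/\epsilon$ and $\nabla_eu=(u(y)-u(x))/\epsilon$. Norms of node functions refer to $\mu_n$, and norms of their gradients to the uniform law on oriented edges. Norms of flows remain unnormalized.

Let $P$ be the random walk operator, $c_n=\epsilon^2/(2(d+2))$ and $A_n=(P-1)/c_n$. Then $\langle u,-A_nu\rangle=(d+2)\|\nabla u\|_2^2$. Almost surely:

- **(F1)** For large $n$, every ball of radius $r\in[\epsilon/16,\pi]$ contains $\asymp nr^d$ nodes.
- **(F2)** $A_n\varphi-A\varphi\to0$ uniformly on the nodes, for every smooth $\varphi$.
- **(F3)** The law of $(x,v_e)$ converges weakly to that of $(x,v)$.

These facts are standard. (F1) follows from Chernoff bounds on a net. For the others, condition on a node $x$. By Bernstein's inequality, the sum of a bounded function over its edges deviates from its mean by $O(\sqrt{k\log n})=o(k\epsilon)$, outside an event of probability $n^{-3}$. Thus, uniformly in $x$, the average of $v_e$ is $\epsilon\nabla\log\rho(x)/(d+2)+o(\epsilon)$, and that of $v_e\otimes v_e$ is $\mathrm{Id}/(d+2)+o(1)$. Taylor's formula gives (F2). The same deviation bound and the law of large numbers give (F3).

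We next show that, for $\epsilon\le r\le\pi$,
$$\sum_{\theta(x,y)\le r}(u(x)-u(y))^2\mu_n(x)\mu_n(y)\le Cr^{d+2}\|\nabla u\|_2^2.\tag{13}$$
Divide each Voronoi cell of a maximal $\epsilon/8$-separated set equally among its nodes. Each node receives a set of measure $\asymp1/n$ within distance $\epsilon/4$ of it. Extend $u$ as a constant on each set. Let $D(h)=\mathbb E(u(z)-u(\exp_zhv))^2$, with $z\sim\sigma$ and $v$ uniform in the unit tangent ball.

The geodesic flow preserves the law of $(z,v)$, so $D(jh)\le j^2D(h)$ for integers $j\ge1$. The left side of (13) is at most $Cr^dD(2r)$. For $h\in[\epsilon/4,\epsilon/2]$, the two points belong to equal or adjacent nodes, so $D(h)\le C\epsilon^2\|\nabla u\|_2^2$. Taking $j=\lceil4r/\epsilon\rceil$ and $h=2r/j$ proves (13).

With $r=\pi$, (13) shows that $-A_n$ has spectral gap at least $c$. Let $M_ru(x)$ be the average of $u$ with weights $(1-\theta(x,y)/r)_+\mu_n(y)$. Then (13) and (F1) give
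$$\|u-M_ru\|_2\le Cr\|\nabla u\|_2,\qquad\|M_ru\|_2^2\le Cr^{-d}\|u\|_1^2.\tag{14}$$

Let $\mathcal G$ be the pseudo-inverse of $-A_n$. Put $\delta_s=1_s/\mu_n(s)$, $g^n_s=\mathcal G\delta_s$ and $f^n_\tau=e^{\tau A_n}P\delta_s$. Then
$$I_s=-\frac{d+2}{m\epsilon}\nabla g_s^n,\qquad g_s^n=c_n(\delta_s-1)+\int_0^\tau(f^n_h-1)\,\mathrm dh+\mathcal Gf^n_\tau.\tag{15}$$

**Lemma B.1.** *The following hold uniformly in $s$ and $0<\tau\le1$.*

1. *$\|f^n_\tau\|_2+\|\mathcal Gf^n_\tau\|_2+\|\nabla\mathcal Gf^n_\tau\|_2\le C\tau^{-d/4}$.*
2. *If $E_U$ is the set of edges with both ends in a node set $U$, then*
$$\Big\|1_{E_U}\nabla\int_0^\tau f^n_h\,\mathrm dh\Big\|_1^2\le C\tau\log(2/\tau)\sup_{h\le\tau}\langle f^n_h,1_U\rangle.$$
3. *On every edge, $I_s$ differs by $o(1/k)$ from the flow that sends $1/\deg s$ along each edge out of $s$ and vanishes elsewhere.*

*In particular, $\|g^n_s\|_1\le C$ and $\|I_s\|_1\le C/\epsilon$.*

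*Proof.* Part 1 is Nash's argument. The quantity $y=\|f_\tau^n\|_2^2$ decreases from at most $C\epsilon^{-d}$. While $y$ exceeds a large constant, (14) with $r=C'y^{-1/d}\ge\epsilon$ gives $y'\le-cy^{1+2/d}$. Thus $y\le C\tau^{-d/2}$. The spectral gap bounds the other two terms.

For part 2, factor $a-a'=(\sqrt a-\sqrt{a'})(\sqrt a+\sqrt{a'})$ and use $4(\sqrt a-\sqrt{a'})^2\le(a-a')\log(a/a')$. This gives (4) on the graph, up to a constant factor. By part 1, the entropy of $f_\tau^n$ is at most $C\log(2/\tau)$. Sum over dyadic time intervals.

For part 3, the spectral gap gives
$$\mathcal GP\delta_s(x)=c_n(P\delta_s(x)-1)+\langle P\delta_x,\mathcal GP\delta_s\rangle=O(\epsilon^{-d}),$$
as in von Luxburg et al. (2014). In (15) with $\tau=0$, the first term produces the stated flow. The last produces currents of size $O(1/(k\epsilon)^2)=o(1/k)$.

The final claim follows from (15) with $\tau=1$. □

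**Lemma B.2.** *If nodes $s_n\to s$ and $t_n\to t$ along a subsequence, then the law of $(\nabla_eg^n_{s_n},\nabla_eg^n_{t_n})$ converges to that of $(Z_s,Z_t)$ in the Wasserstein distance $W_1$.*

*Proof.* Fix $\tau\in(0,1]$. If $A\varphi=-\xi\varphi$, then (F2) gives $\langle f^n_\tau,\varphi\rangle\to e^{-\xi\tau}\varphi(s)$. Eigenfunctions span a dense subspace of the continuous functions, so $(f^n_\tau-f_\tau)\mu_n\to0$ weakly. Hence $M_r(f_\tau^n-f_\tau)\to0$ uniformly, for each fixed $r$.

The spectral theorem gives $\|\nabla f_\tau^n\|_2\le C\tau^{-1/2}\|f^n_{\tau/2}\|_2$, which is bounded in $n$. So (14), with $r$ arbitrarily small, yields $\|f_\tau^n-f_\tau\|_2\to0$.

Let $u=\int_\tau^\infty(f_h-1)\,\mathrm dh$, a smooth function. By (F2), $\|A_n(\mathcal Gf^n_\tau-u)\|_2\to0$, and the spectral gap gives $\|\nabla(\mathcal Gf_\tau^n-u)\|_2\to0$. By (15) and Lemma B.1(2),
$$\limsup_n\|\nabla(g^n_{s_n}-u)\|_1\le C\sqrt{\tau\log(2/\tau)}.$$
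Moreover $\nabla_eu=\langle\nabla u(x),v_e\rangle+O(\epsilon)$. Do the same for $t$ and apply (F3). Finally let $\tau\to0$, noting that $\nabla u\to\nabla g_s$ in $L^1(\mu)$ by Lemma A.1(3). □

## C Proofs of the Main Results

By compactness, it suffices to prove the theorems along subsequences on which $s_n\to s$ and $t_n\to t$.

**Proof of Theorem 3.1.** The claim is trivial if $\eta\ge1$. Taking the absolute constant large, we may therefore assume that Proposition A.4(2) applies, with factor at most $\eta/4$.

Let $z$ and $M$ be the edgewise minimum and maximum of $|I_{s_n}|$ and $|I_{t_n}|$. Then $M-z\le|I_2(s_n,t_n)|\le M+z$, and $I_{s_n}\oplus I_{t_n}$ is a signed permutation of $M\oplus z$. Hence
$$|N(I_2(s_n,t_n))-N(I_{s_n}\oplus I_{t_n})|\le2N(z).$$
By Ky Fan's theorem, it suffices to show that $T_b(z)\le\frac\eta2T_b(I_{s_n})$ for all $b=j/m$. We treat three ranges, with constants that may depend on $d,\rho,\theta_0$.

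*The range $j\le\deg s_n$.* Lemma B.1(3) gives $\|z\|_\infty=o(1/k)$ and $mT_b(I_{s_n})\ge cj/k$.

*The range $j>\deg s_n$, $b\le b_0$.* The edges at $s_n$ give $T_b(\nabla g^n_{s_n})\ge c\epsilon$. Testing $-A_ng^n_{s_n}=\delta_{s_n}-1$ with $(r-\theta(s_n,\cdot))_+$, for $\epsilon\le r\le c$, gives $T_{Cr^d}(\nabla g^n_{s_n})\ge cr$. Together these imply $T_b(\nabla g^n_{s_n})\ge cb^{1/d}$.

Let $U=\{x:\theta(x,s)\ge\theta_0/3\}$. Applying (F2) to a smooth $\varphi\ge1_U$ that vanishes near $s$ gives $\langle f_\tau^n,1_U\rangle\le C\tau$. Every edge lies in $E_U$ or in the corresponding set for $t$. By (15) and Lemma B.1, with $\tau=b^{3/(2d)}$,
$$T_b\big(\min(|\nabla g^n_{s_n}|,|\nabla g^n_{t_n}|)\big)\le C\tau\sqrt{\log(2/\tau)}+C\sqrt b\,\tau^{-d/4}\le Cb^{5/(4d)}.$$
The last step uses $d\ge10$. The required inequality follows for a small $b_0$ independent of $n$.

*The range $b>b_0$.* By Lemma B.2, both sides converge after rescaling, uniformly in $b$. Proposition A.4(2) and (9) finish the proof. □

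**Proof of Theorem 3.2.** By (15) and Lemma B.2,
$$\frac{\epsilon\|I_{s_n}\|_1}{(d+2)e_d}\to\|\nabla g_s\|_1,\qquad\widehat R_1(s_n,t_n)\to\|\nabla g_s-\nabla g_t\|_1.\tag{16}$$
By Theorem 3.1, the $\ell_1$ norm is $\min(\eta,1)$-decoupled. Apply Proposition A.4(1). □

**Proof of Corollary 3.3.** For $d\ge3$, almost surely for large $n$, there is a map transporting $\rho\sigma$ to the empirical measure that moves points by at most $\delta=C(\log n/n)^{1/d}$ (García Trillos et al., 2020, Theorem 2). Here constants depend on $d$ and $\rho$, and $\delta=o(\epsilon^4)$.

Let $s'$ be a nearest node to $Os$. Birkhoff's theorem gives a permutation of the nodes within distance $2\delta$ of $O$. After one swap, it maps $s$ to $s'$ and is within $5\delta$ of $O$. Pull the graph back by this permutation, and mark objects of the new graph by a tilde. Thus $\tilde I_s$ is a relabeling of $I_{s'}$.

The two graphs differ only on pairs at angle $\epsilon\pm O(\delta)$. By the transport bound, there are at most $\zeta k$ such pairs at each node, where $\zeta=C\delta/\epsilon=o(\epsilon^3)$.

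By Lemma B.1, $I_s$ has a potential $V$ with $k\sum_x|V(x)|\le C/\epsilon^2$. The flow $Y$ that $V$ induces on the new graph therefore satisfies $\|Y-I_s\|_1\le C\zeta/\epsilon^2$. So the divergence $\xi$ of $Y-\tilde I_s$ satisfies $\sum_x|\xi(x)|\le C\zeta/\epsilon^2$. Since $Y-\tilde I_s=\sum_x\xi(x)\tilde I_x$, we obtain
$$\|I_s-\tilde I_s\|_1\le C\zeta/\epsilon^3=o(1).$$

Also $\deg s'=(1+o(1))\deg s$. It follows that the sums of the $j$ largest magnitudes of $I_s$ and $I_{s'}$ have ratio $1+o(1)$, uniformly in $j$. For $j$ up to the smaller degree this is Lemma B.1(3), and for larger $j$ both sums exceed $1/2$. The same holds for $t,t'$, and hence for the concatenations. Apply Ky Fan's theorem and Theorem 3.1, with $(1+\eta)/(1-\eta)\le1+4\eta$. □

For the last two proofs, $\rho=1$. The coordinate $y=\langle x,s\rangle$ has density $w_0(1-y^2)^{d/2-1}$, with $w_0\asymp\sqrt d$. Let $\Phi$ be its distribution function and $\Pi_x$ the projection onto the tangent space. By rotational symmetry and (1),
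$$\nabla g_s(x)=h(y)\,\Pi_xs,\qquad h(y)=\frac{\Phi(y)}{w_0(1-y^2)^{d/2}},\qquad h'(y)=\frac{1+d\cdot y\,h(y)}{1-y^2}.\tag{17}$$
Write $\tilde y=\langle x,t\rangle$.

**Proof of Theorem 3.4.** The measure $|\nabla g_s|\sigma$ has $y$-marginal $\Phi(y)(1-y^2)^{-1/2}\,\mathrm dy$. Its mass is $\pi/2$, because $\Phi(y)+\Phi(-y)=1$. For $t=-s$, the two gradients point in opposite directions. With (16), this proves the last two claims.

Now let $\theta(s,t)=\theta$, and consider the region where $0\le y\le1/(2\theta\sqrt d)$ and $\tilde y\ge y$. There $|\nabla g_t|\ge|\nabla g_s|$ and $\langle\Pi_xs,\Pi_xt\rangle=\cos\theta-y\tilde y\ge0$. Hence
$$|\nabla g_s|+|\nabla g_t|-|\nabla g_s-\nabla g_t|\ge(2-\sqrt2)|\nabla g_s|.$$
Given $y$, the event $\tilde y\ge y$ says that a coordinate of a uniform point on $\mathbb S^{d-1}$ is at least $y\tan(\theta/2)/\sqrt{1-y^2}\le d^{-1/2}$. This has probability at least $c$. So the integral of $|\nabla g_s|$ over the region is at least $c/(\theta\sqrt d)$, and (16) completes the proof. □

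**Proof of Theorem 3.5.** Let $D=\nabla g_s-\nabla g_t=\Pi_x(h(y)s-h(\tilde y)t)$. By (15) and Lemma B.2,
$$\epsilon\,m^{1-1/p}R_p(s_n,t_n)\to(d+2)\,(\mathbb E|v_1|^p)^{1/p}\,\|D\|_p.$$
Since $(\mathbb E|v_1|^p)^{1/p}\asymp_pd^{-1/2}$, it suffices to prove $\|D\|_p\asymp_p|s-t|/\sqrt d$.

Let $r$ be the length of the projection of $x$ onto a two-dimensional subspace containing $s$ and $t$. Then $U=(1-r^2)^{(d-1)/2}$ is uniform on $[0,1]$.

The event $r\le d^{-1/2}$ has probability at least $c$. On it, $h(y),h(\tilde y)\ge c/\sqrt d$, and
$$|D|^2\ge(1-r^2)\,h(y)h(\tilde y)\,|s-t|^2.$$
This gives the lower bound.

For the upper bound, $|y|,|\tilde y|\le r$ and $|y-\tilde y|\le r|s-t|$. By (17),
$$|D|\le|s-t|\sup_{[-r,r]}(h+r|h'|)\cdot2\le\frac{C|s-t|}{\sqrt d}\,\frac{1+r^2d}{(1-r^2)^{d/2+1}}\le\frac{C|s-t|}{\sqrt d}\,\frac{1+\log(1/U)}{U^{(d+2)/(d-1)}}.$$
For $d\ge10/(1-p)$ we have $p(d+2)/(d-1)\le(1+p)/2<1$. The $p$-th moment of the last fraction is therefore bounded in terms of $p$ alone. □
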